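# The Inflation Threshold for Cross-Calibrated Confidence Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** By what factor must the discrepancy between two half-samples be enlarged before it bounds the full-sample error over an arbitrary class of losses? We determine the worst-case asymptotic coverage exactly. The only assumption is a Lindeberg condition on individual functions; dimension, entropy and envelope are unrestricted. Let the radius be $c$ times the $p$-quantile of half the fold discrepancy over balanced splits. For $c\le2$, the worst-case coverage is zero. For $c>2$, it equals the coverage of the same procedure for one scalar mean. With a single split, this value is $(2/\pi)\arctan c$. At levels $p\ge0.95$, the same transition occurs at $c=e$ for Efron's bootstrap and at $c=\sqrt{2\pi}$ for Gaussian multipliers. The proof uses no Gaussian approximation of the supremum. It shows instead that a maximum of sums is asymptotically independent of any Lindeberg sum that is uncorrelated with it term by term.

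## 1. Introduction

By what factor must the discrepancy between two half-samples be enlarged before it bounds the full-sample error? Let $Z_1,\ldots,Z_n$ be independent with law $P$ and empirical measure $P_n$. Let $\delta_v$ be the change in loss caused by an update $v\in\mathcal D$. Given a shape $\varrho(v)>0$, the field $P_n\delta_v\pm r\varrho(v)$ covers every population change $P\delta_v$ exactly when $r$ is at least

$$
T:=\sup_{f\in\mathcal F}|(P_n-P)f|,\qquad \mathcal F=\{\delta_v/\varrho(v):v\in\mathcal D\}.
$$

Song's *cross-calibration* [1] obtains $r$ from a balanced split $A,B$ through the statistic

$$
T_A:=\tfrac12\sup_{f\in\mathcal F}|(P_A-P_B)f|.
$$

When $\delta_v$ is linear in $v$ and $\varrho$ is a Hilbert norm, $T^2-T_A^2$ is an inner product of the two fold errors. Song bounds it using known tail constants, and reaches nonlinear losses by a local Taylor expansion. We ask what a multiple of the discrepancy certifies when there is no inner product, no expansion and no known constant.

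### Contributions

Theorem 2.2 answers the question for every inflation factor and every quantile level. Some class defeats each factor $c\le2$. Above 2, no class is worse than a single function. Corollary 2.3 treats the one-split statistic $T_A$.

Theorem 3.1 locates the threshold for Efron and multiplier weights, and gives the exact worst-case coverage on both sides at high quantile levels. None of these schemes has a smaller threshold than balanced splitting.

The main new tool is the independence statement in Proposition S.2.1. Our guarantees are uniform over classes but asymptotic. We obtain no rate, so they do not replace the finite-sample bounds of [1].

### Related work

| Result | Structure assumed | Conclusion |
|---|---|---|
| Bootstrap limit theorems [2, 3] | Donsker class | Asymptotically exact coverage |
| Slightly inflated bootstrap [6] | Bounds on dimension and on the largest entry | Conservative coverage, with rates |
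| Resampled regions [9] | Gaussian or symmetric data | Finite-sample coverage |
| Cross-calibration [1] | Linear or locally piecewise-smooth loss, known constants | Finite-sample coverage |
| Theorems 2.2 and 3.1 | Marginal Lindeberg condition | Exact asymptotic worst case |

For maxima of $d$ sample means, Gaussian and bootstrap approximations restrict the growth of $d$ [4]. With only $m$ moments, Gaussian critical values can fail completely beyond $d=n^{m/2-1}$ [5]. The example in [5] satisfies our assumption.

The closest coverage result is due to Deng [6], who proposed multiplying the bootstrap quantile by a constant such as $1.01$. In favorable cases this permits $\log d=o(n)$. We determine the multiplier at which all restrictions on $d$ disappear.

The numerical values of our thresholds are familiar from comparisons of *expected* suprema. See [7] for the half-sample discrepancy, Fromont [8] for general weights, and [9, Section 2.2] for the necessity of the factor 2 in that comparison. These works, and recently Maillard and Saumard [10], pass from expectations to probability bounds by concentration inequalities. Here the bootstrap quantile is used with no additive term.

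## 2. Confidence Fields for Arbitrary Risk Changes

### 2.1. Worst-case coverage

The law $P$ and the countable class $\mathcal F\subset L^2(P)$ may both depend on $n$.

**Standing condition (L).** The number $\sigma^2:=\sup_f\operatorname{Var}_Pf$ is positive and finite, and, with $\bar f=(f-Pf)/\sigma$,

$$
L_n:=\sup_{f\in\mathcal F}P\big[\bar f^{\,2}\min\{1,|\bar f|/\sqrt n\}\big]\longrightarrow0.
$$

The supremum is outside the expectation. The limit holds if $P|f-Pf|^3\le\kappa_n\sigma^3$ for all $f$, with $\kappa_n=o(\sqrt n)$. It also holds for a fixed law and a fixed class with a square-integrable envelope.

Let $W\in\mathbb R^n$ be an exchangeable weight vector with zero sum, independent of the data. Write $\Pr^*$ and $\mathbb E^*$ for probability and expectation given the data. Put

$$
T^*:=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{j=1}^nW_jf(Z_j)\Big|,\qquad
\widehat q_p:=\inf\{r:{\Pr}^*(T^*\le r)\ge p\}.
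$$

**Definition 2.1.** For $c>0$ and $p\in(0,1)$, the *worst-case coverage* is

$$
\mathcal C(c,p):=\inf\ \liminf_{n\to\infty}\Pr\{T\le c\,\widehat q_p\},
$$

where the infimum runs over all sequences $(P,\mathcal F)$ satisfying (L).

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For a single fixed function, the limiting coverage of each scheme below is

$$
\pi(c,p):=2\Phi(cz_p)-1,\qquad z_p:=\Phi^{-1}\{(1+p)/2\}.
$$

### 2.2. Balanced splits

Let $n$ be even and let $A$ be a uniformly random half of the indices. Set $W_j=1$ on $A$ and $W_j=-1$ elsewhere, so that $T^*=T_A$.

**Theorem 2.2 (Inflation threshold).** *For balanced splits and every $p\in(0,1)$,*

$$
\mathcal C(c,p)=\begin{cases}0,&0<c\le2,\\ \pi(c,p),&c>2.\end{cases}
$$

For example, $2.01\,\widehat q_{0.68}$ has asymptotic coverage above $95.4\%$ for every class satisfying (L). For one function it reduces to the ordinary normal interval of the same coverage. Lowering $p$ therefore removes the whole cost of inflation in the scalar case.

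**Corollary 2.3 (One split).** *For a fixed balanced split, the worst-case asymptotic probability of $\{T\le cT_A\}$ is zero for $c\le2$ and $(2/\pi)\arctan c$ for $c>2$.*

The proofs are in Section S.4.

### 2.3. Risk fields and their widths

Theorem 2.2 applies to the field $P_n\delta_v\pm c\,\widehat q_p\,\varrho(v)$. Its expected radius is controlled by the expected error:

$$
\mathbb E\widehat q_p\le\frac{\mathbb ET^*}{1-p}\le\frac{2\,\mathbb ET}{1-p}.\tag{1}
$$

The first step is Markov's inequality. For the second, separate the two centered fold sums and apply Jensen's inequality to each.

*Linear changes.* Let $\delta_v=\langle X,v\rangle$ in a separable Hilbert space, where $X$ has trace-class covariance $\Sigma\ne0$. Take $\varrho(v)^2=\langle v,(\Sigma+\lambda I)v\rangle$. Then $\mathbb ET^2=d_\lambda/n$, with $d_\lambda=\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}$, so (1) gives the effective-dimension scale of [1]. Uniform equivalence of the $L^3$ and $L^2$ norms of centered projections suffices for (L). No relation between $d_\lambda$ and $n$ is needed.

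*Lipschitz losses.* Fix $P$ and a separable normed parameter space. Suppose the loss is $K(z)$-Lipschitz in the parameter, with $PK^2<\infty$. Take $\varrho(v)=\|v\|$ for $v\ne0$. Then (L) holds whenever $\sigma>0$, and the field covers all updates, with no locality radius. This includes least absolute deviations with unbounded covariates.

*Estimated shapes.* The coverage bound persists for any $\widehat\varrho$ with $\sup_v|\widehat\varrho(v)/\varrho(v)-1|\to0$ in probability. To see this, apply the theorem to $\varrho$ with $c'\in(2,c)$ and let $c'\uparrow c$. Song's pilot metric qualifies when its relative error vanishes.

## 3. Extension to Efron and Multiplier Weights

Each scheme has a limiting weight $\omega$ with mean zero and variance one.

- For balanced splits, $\omega$ is a random sign.
- For Efron's bootstrap, $W+\mathbf1$ is multinomial$(n;1/n,\ldots,1/n)$, and $\omega+1$ is Poisson with mean one.
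- For multipliers, $W_j=\omega_j-\bar\omega$, where the $\omega_j$ are independent copies of $\omega$ and $\mathbb E\omega^4<\infty$.

Let $K_\omega$ be the larger of 3 and the kurtosis of $|\omega|$, with $K_\omega=3$ when $|\omega|$ is constant. Put

$$
c_\star:=2/\mathbb E|\omega|.
$$

**Theorem 3.1 (General weights).** *For each scheme there is $p_0<1$, depending only on $K_\omega$, such that for $p\in(p_0,1)$,*

$$
\mathcal C(c,p)=\begin{cases}0,&0<c<c_\star,\\ \pi(c,p),&c>c_\star.\end{cases}
$$

*If $K_\omega<6$, one may take $p_0=\Phi(1.6)<0.95$.*

| Weights | $c_\star$ | $K_\omega$ |
|---|---|---|
| Rademacher | $2$ | $3$ |
| Mammen, with values $(1\pm\sqrt5)/2$ | $\sqrt5$ | $3$ |
| Gaussian | $\sqrt{2\pi}$ | $3.86\ldots$ |
| Efron | $e$ | $5.99\ldots$ |

The last entry is $(4-4a+2a^2-3a^4)/(1-a^2)^2$ with $a=2/e$. Always $c_\star\ge2$, with equality only for random signs. Except for balanced splits, we do not determine $\mathcal C$ at $c=c_\star$, or above the threshold when $p\le p_0$.

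## Guide to the Supplement

| Section | Content |
|---|---|
| S.1 | Shrinking weights and deleting one observation |
| S.2 | Asymptotic independence of sums and maxima |
| S.3 | Gaussian comparison of weighted and unweighted seminorms |
| S.4 | Proofs of Theorems 2.2 and 3.1 and Corollary 2.3 |

Throughout, $\Gamma$ is a standard Gaussian vector with law $\gamma$, independent of everything else. Maximizers over finite sets are chosen by a fixed ordering. Write $\tau(u)=u^2\min(1,u)$ for $u\ge0$.

## S.1. Two Inequalities for Maxima

Let $R_1,\ldots,R_n$ be independent, centered, square-integrable random vectors indexed by a finite set $\mathcal I$. The first lemma is a form of the ghost-sample argument [11].

**Lemma S.1.1 (Shrinking weights).** *Suppose $\mathbb ER_j(f)^2\le\varepsilon^2/n$ for all $j,f$. For deterministic $b$, put $\psi(w)=\max_f\{b(f)+\sum_jw_jR_j(f)\}$. If $w$ is deterministic and $u_j=t_jw_j$ with deterministic $t_j\in[0,1]$, then*

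$$
\mathbb E\{\psi(u)-\psi(w)\}_+^2\le\varepsilon^2|w|^2/n.
$$

*Proof.* The left side is convex in $(t_j)$, so we may take $t_j=\mathbf1\{j\in S\}$. The maximizer $f_S$ for $\psi(u)$ depends only on $(R_j)_{j\in S}$, and

$$
\psi(w)\ge\psi(u)+\sum_{j\notin S}w_jR_j(f_S).
$$

Given $(R_j)_{j\in S}$, the sum is centered with variance at most $\varepsilon^2|w|^2/n$. ∎

Let $Y=\max_f\sum_jR_j(f)$. Let $Y^j$ be the maximum with $R_j$ omitted, attained at $f_j$. Put

$$
D^j=R_j(f_j),\qquad \Delta^j=Y-Y^j-D^j\ge0.
$$

The next lemma starts from the usual self-bounding inequality for suprema [12]. Its conclusion does not involve $\mathbb EY$.

**Lemma S.1.2 (Total influence).** *With $s^2=\sum_j\max_f\mathbb ER_j(f)^2$,*

$$
I:=\sum_j\mathbb E\frac{\Delta^j}{2+Y_+}\le2+\tfrac32s^2.
$$

*Proof.* Evaluating each $Y^j$ at the maximizer of $Y$ gives $\sum_j(Y-Y^j)\le Y$. Thus $\sum_j\Delta^j\le Y-\sum_jD^j$. Let $g(y)=1/(2+y_+)$. Since $yg(y)\le1$ and $\mathbb E[g(Y^j)D^j]=0$,

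$$
I\le1+\sum_j\mathbb E\big[|D^j|\,|g(Y)-g(Y^j)|\big].
$$

We have $|g(Y^j+D^j)-g(Y^j)|\le|D^j|/4$ and

$$
0\le g(Y-\Delta^j)-g(Y)\le\tfrac12\min\{g(Y)\Delta^j,1\}.
$$

Use the first entry of the minimum when $|D^j|\le1$, and the second otherwise. This gives

$$
|D^j|\,|g(Y)-g(Y^j)|\le\tfrac34(D^j)^2+\tfrac12g(Y)\Delta^j.
$$

Hence $I\le1+\frac34s^2+\frac12I$. Finally, $I<\infty$ because $\mathcal I$ is finite. ∎

## S.2. Asymptotic Independence

**Proposition S.2.1.** *Fix $d,k\ge1$. For each $n$, let $(H_j,R_j)_{j\le n}$ be independent centered pairs. Here $H_j\in\mathbb R^d$, and $R_j$ is indexed by a finite set with nonempty subsets $\mathcal I_1,\ldots,\mathcal I_k$, all depending on $n$. Suppose that $\mathbb E[H_jR_j(f)]=0$ for all $j,f$, and*

$$
\sum_j\operatorname{Cov}H_j\to I_d,\qquad
\sum_j\mathbb E\tau(|H_j|)\to0,\qquad
\sum_j\max_f\mathbb ER_j(f)^2=O(1).
$$

*Put $G=\sum_jH_j$ and $Y_l=\max_{f\in\mathcal I_l}\sum_jR_j(f)$. Then $(G,Y)$ is tight in $\mathbb R^d\times(-\infty,\infty]^k$, and every subsequential limit law has the form $\gamma\otimes\mu$.*

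*Proof.* Each $Y_l$ is at least a centered sum with bounded variance, which gives tightness.

We use a differential equation for characteristic functions, as in [13]. By projecting $H_j$ on a unit vector, we may assume $d=1$. Put $v_j=\mathbb EH_j^2$, so that $\sum_jv_j\to1$ and $\max_jv_j\to0$.

Let $\chi(y)=\prod_l\chi_l(y_l)$, where each $\chi_l$ is smooth with compactly supported derivative. These functions determine finite measures on $(-\infty,\infty]^k$. Set $m(t)=\mathbb E[\chi(Y)e^{itG}]$. It suffices to prove that

$$
m'(t)+tm(t)\to0\quad\text{uniformly on bounded intervals},\tag{2}
$$

since then $m(t)-e^{-t^2/2}\,\mathbb E\chi(Y)\to0$.

Define vectors $Y^j,D^j,\Delta^j$ coordinatewise as in Section S.1, and put

$$
J_j=\min\Big\{1,\sum_l\frac{\Delta_l^j}{2+(Y_l)_+}\Big\}.
$$

Lemma S.1.2 gives $\sum_j\mathbb E(|D^j|^2+J_j)\le C$.

For $\Delta\ge0$, we have $|\chi_l(y)-\chi_l(y-\Delta)|\le C\Delta/(2+y_+)$. Indeed, $\chi_l$ is bounded and Lipschitz, and for large $y$ the difference vanishes unless $\Delta\ge y/2$. Taylor's formula therefore gives

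$$
\chi(Y)=\chi(Y^j)+\langle\nabla\chi(Y^j),D^j\rangle+e_j,\qquad
|e_j|\le C\{\min(|D^j|,|D^j|^2)+J_j\}.
$$

In particular, $\sum_j\mathbb E(|e_j|+e_j^2)\le C$. Insert this expansion into

$$
m'(t)=i\sum_j\mathbb E[H_j\chi(Y)e^{itG}],
$$

and write $G^j=G-H_j$. There are three terms.

*Remainder term.* For every $\delta>0$,

$$
\sum_j\mathbb E|H_je_j|\le C\delta+C\Big(\sum_j\mathbb EH_j^2\mathbf1\{|H_j|>\delta\}\Big)^{1/2}=C\delta+o(1).
$$

So this term tends to zero.

*Linear term.* Replacing $e^{itG}$ by $e^{itG^j}$ costs at most

$$
C\Big(\sum_j\mathbb EH_j^2\min(1,H_j^2)\Big)^{1/2}\Big(\sum_j\mathbb E|D^j|^2\Big)^{1/2}=o(1).
$$

After the replacement, condition on all pairs other than the $j$th. This fixes $G^j$, $Y^j$ and the maximizers defining $D^j$. Each summand then vanishes because $\mathbb E[H_jR_j(f)]=0$.

*Main term.* By independence it equals

$$
i\sum_j\mathbb E[H_je^{itH_j}]\;\mathbb E[\chi(Y^j)e^{itG^j}].
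$$

The first factor is $itv_j+O(\mathbb E\tau(|H_j|))$. The second is bounded and equals $m(t)+O(\mathbb E[|H_j|+|D^j|+J_j])$. Since $\max_jv_j\to0$, Cauchy–Schwarz gives $\sum_jv_j\mathbb E[|H_j|+|D^j|+J_j]\to0$. The main term is thus $-tm(t)+o(1)$, proving (2). ∎

## S.3. Gaussian Comparison

We use two published inequalities for closed convex sets $K,K'\subset\mathbb R^d$.

- **Ehrhard's inequality [14].** If $\gamma(K)\ge\Phi(s)$, $\gamma(K')\ge\Phi(s')$ and $0\le\theta\le1$, then $\gamma(\theta K+(1-\theta)K')\ge\Phi(\theta s+(1-\theta)s')$.
- **The S-inequality [15].** If $K=-K$, $\gamma(K)\ge p$ and $c\ge1$, then $\gamma(cK)\ge\pi(c,p)$.

**Standing reduction.** In every scheme, $n^{-1}\sum_j|W_j|^k\to\mathbb E|\omega|^k$ in probability for $k=1,\ldots,4$. Choose permutation-invariant events for $W$, with probability tending to one, on which these convergences are uniform. From now on, $W$ has its conditional law given these events.

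The vector $W$ remains exchangeable with zero sum. Every $\Pr^*$-probability changes by at most a deterministic $o(1)$. The quantile $\widehat q_p$ keeps its original definition. Put, coordinatewise,

$$
U^\pm=\frac{2W_\pm}{n^{-1}\sum_j|W_j|},\qquad U=\frac{U^++U^-}2.
$$

The coordinates of $U$ average to one. For balanced splits $U=\mathbf1$, and the next two lemmas are not needed.

**Lemma S.3.1.** *Let $\xi$ be centered with $\mathbb E\xi^4\le K(\mathbb E\xi^2)^2<\infty$. Then $\mathbb E\Phi(m+\xi)\le\Phi(m)$ for $m\ge\sqrt{13K/12}$. If $K=6$, this holds for all $m\ge1.6$.*

*Proof.* Assume $\mu:=\mathbb E\xi_+=\mathbb E\xi_->0$. Write $v=\mathbb E\xi_-^2$ and $xv=\mathbb E\xi_+^2$. Hölder's inequality gives $\mathbb E\xi^4\ge v^3(1+x^3)/\mu^2$. Hence

$$
\frac v{\mu^2}\le K\frac{1+x}{1-x+x^2}\le\frac{13K}6=:C_0,
$$

where the last step is $13x^2-19x+7\ge0$.

Put $g(y)=\Phi(m)-\Phi(m-y)$ and $y_1=C_0/m$. The function $g(y)-\phi(m)y$ vanishes at zero, increases on $[0,2m]$ and then decreases. It is therefore nonnegative at $y_1$ if $m^2\ge C_0/2$. This also holds when $C_0=13$ and $1.6\le m\le\sqrt{6.5}$, because then

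$$
g(y_1)\ge\Phi(1.6)-\Phi(-2.5)>0.93,\qquad \phi(m)y_1\le13\phi(1.6)/1.6<0.91.
$$

In both cases, $g(y)\ge\phi(m)\min(y,y_1)$ for all $y\ge0$.

For $0<\theta\le1$, we have $\min(y,y_1)\ge\theta y-\theta^2y^2/(4y_1)$. Take $u=m\mu$ and $\theta=\min(1,2/u)$. Then

$$
\mathbb Eg(\xi_-)\ge\frac{\phi(m)}m\Big(\theta u-\frac{\theta^2u^2}4\Big)\ge\frac{\phi(m)}m(1-e^{-u}).
$$

For $u\le2$, the last step uses $1-e^{-u}\le u/(1+u/2)\le u-u^2/4$. On the other hand, concavity of $\Phi$ on $[m,\infty)$ gives

$$
\mathbb E\Phi(m+\xi_+)-\Phi(m)\le\int_0^\mu\phi(m+y)\,dy\le\frac{\phi(m)}m(1-e^{-u}).
$$

Since $\Phi(m+\xi)=\Phi(m+\xi_+)-g(\xi_-)$, the claim follows. ∎

**Lemma S.3.2.** *Fix $K>K_\omega$. For all large $n$ and all $a\in\mathbb R^n$, conditionally on the unordered values of $W$, the variable $\xi=\langle a,U-\mathbf1\rangle$ is centered and satisfies $\mathbb E\xi^4\le K(\mathbb E\xi^2)^2$.*

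*Proof.* Conditionally, $V=U-\mathbf1$ is a uniform permutation of a vector with zero sum. Write $m_k=\mathbb EV_1^k$ and assume $m_2>0$.

The ratio $m_4/m_2^2$ is the empirical kurtosis of $(|W_j|)$, and is at most $K_\omega+o(1)$. For nonconstant $|\omega|$, this follows from the standing reduction. For Rademacher multipliers, $|W_j|=1-\bar\omega\omega_j$ with $\bar\omega\to0$, so the ratio tends to one.

We may assume $\sum_ja_j=0$ and $\sum_ja_j^2=1$. Put $\alpha=\sum_ja_j^4\le1$. Then $\mathbb E\xi^2=nm_2/(n-1)$, and

$$
\begin{aligned}
\mathbb E\xi^4={}&\alpha m_4+3(1-\alpha)\mathbb EV_1^2V_2^2-4\alpha\,\mathbb EV_1^3V_2\\
&+6(2\alpha-1)\mathbb EV_1^2V_2V_3+(3-6\alpha)\mathbb EV_1V_2V_3V_4.
\end{aligned}
$$

Here $\mathbb EV_1^2V_2^2=(nm_2^2-m_4)/(n-1)\le m_2^2$. Multiplying $\sum_jV_j=0$ successively by $V_1^3$, $V_1^2V_2$ and $V_1V_2V_3$ shows that the last three moments are $O(m_4/n)$. Thus $\mathbb E\xi^4\le\max(m_4,3m_2^2)+O(m_4/n)$. ∎

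Set $p_0=0$ for balanced splits. For the other schemes, set $p_0=\Phi(1.6)$ if $K_\omega<6$, and $p_0=\Phi(\sqrt{13(K_\omega+1)/12})$ otherwise.

**Lemma S.3.3 (Removing the weights).** *Fix $p\in(p_0,1)$. For all large $n$, every $d$, every seminorm $\Psi$ on $\mathbb R^d\times\mathbb R^n$ and every $r$,*

$$
\Pr\{\Psi(\Gamma,U^+)\vee\Psi(\Gamma,-U^-)\le r\}>p
$$

*implies*

$$
\gamma\{x:\Psi(x,\mathbf1)\vee\Psi(x,-\mathbf1)\le r\}\ge p.
$$

*Proof.* Put

$$
J=\{x:\Psi(x,U^+)\vee\Psi(x,-U^-)\le r\},\qquad
K_u=\{x:\Psi(x,u)\vee\Psi(x,-u)\le r\}.
$$

For $x,x'\in J$, apply the triangle inequality to $(x,U^+)-(x',-U^-)$ and to $(x,-U^-)-(x',U^+)$. This shows that $(x-x')/2\in K_U$. Ehrhard's inequality for $J$ and $-J$ gives $\gamma(K_U)\ge\gamma(J)$. Hence $\mathbb E\gamma(K_U)>p$, which finishes the balanced case.

For the other schemes, let $m=\Phi^{-1}(p)$ and suppose $\gamma(K_{\mathbf1})<p$. The set

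$$
\mathcal H=\{(u,s):\gamma(K_u)\ge\Phi(s)\}
$$

is nonempty, convex by Ehrhard's inequality, and closed by Fatou's lemma. It omits $(\mathbf1,m)$. Strict separation gives $a$ and $\beta$ with

$$
\beta(s-m)<\langle a,u-\mathbf1\rangle\quad\text{on }\mathcal H.
$$

Letting $s\to-\infty$ shows that $\beta\ge0$.

If $\beta>0$, then $\gamma(K_u)\le\Phi(m+\langle a/\beta,u-\mathbf1\rangle)$ for every $u$. If $\beta=0$, then $\gamma(K_u)\le\lim_{\theta\to\infty}\Phi(m+\theta\langle a,u-\mathbf1\rangle)$. In either case, Lemmas S.3.1 and S.3.2 give $\mathbb E\gamma(K_U)\le\Phi(m)=p$, a contradiction. ∎

## S.4. Assembly and Sharpness

### Coverage above the threshold

Fix $c>c_\star$ and $p>p_0$, and write $\widehat q=\widehat q_p$. Choose $c_1\in(c_\star,c)$ and $p_1\in(p_0,p)$. Put

$$
\eta=(p-p_1)/5,\qquad t=(c-c_1)z_{p_1}/6,\qquad \pi_1=\pi(c_1,p_1).
$$

We prove that

$$
\limsup_n\Pr\{T>c\widehat q\}\le1-\pi_1.\tag{3}
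$$

Letting $c_1\uparrow c$ and $p_1\uparrow p$ then gives $\mathcal C(c,p)\ge\pi(c,p)$. Below, $C$ depends only on $c,c_1,p,p_1$.

**Step 0: finite classes.** Take finite subclasses increasing to $\mathcal F$. Their errors increase to $T$, and their quantiles are at most $\widehat q$. On $\{T>c\widehat q\}$, all sufficiently large subclasses therefore fail as well.

By Fatou's lemma, for each $n$ some finite subclass has failure probability at least $\Pr\{T>c\widehat q\}-1/n$ and largest standard deviation at least $\sigma/2$. Its Lindeberg ratio is at most $8L_n$. We may thus assume that $\mathcal F$ is finite and centered, with $\sigma=1$.

Multiply $T,T^*,\widehat q$ by $\sqrt n$. Then $T=\psi(\mathbf1)$ and $T^*=\psi(W)$, where

$$
\psi(w)=\max_f\Big|n^{-1/2}\sum_jw_jf(Z_j)\Big|.
$$

For large $n$, we have $|W|^2\le2n$ and

$$
{\Pr}^*\{T^*\le\widehat q\}\ge p_1+4\eta.\tag{4}
$$

Moreover, $U^+$ and $-U^-$ are then obtained from $c_1W$ by multiplying its coordinates by numbers in $[0,1]$. This is where $c_1>c_\star$ is needed.

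Pass to a subsequence along which the probability in (3) tends to its upper limit.

**Step 1: large errors.** Apply Lemma S.1.1 conditionally on $W$, with index set $\mathcal F\times\{\pm1\}$. By Markov's inequality, outside a data event of probability $C/s^2$,

$$
{\Pr}^*\{\psi(U^+)\vee\psi(-U^-)>c_1T^*+s\}\le\eta.
$$

Combine this with (4) and Lemma S.3.3 for the seminorm $(x,u)\mapsto\psi(u)$. We obtain $T\le c_1\widehat q+s$. On $\{T>c\widehat q\}$, we have $T-c_1\widehat q>(1-c_1/c)T$. Hence, for every $\Lambda>0$,

$$
\Pr\{T>c\widehat q,\ T>\Lambda\}\le C/\Lambda^2.\tag{5}
$$

**Step 2: finitely many directions.** Fix $\Lambda>0$ and $\varepsilon\in(0,1)$. Choose $f_1\in\mathcal F$ of variance one. As long as possible, choose another member whose $L^2(P)$-distance from the span of those already chosen exceeds $\varepsilon$. Let $d_n$ be the number chosen.

Suppose $d_n\to\infty$ along a subsequence, and fix $N$. By the Lindeberg theorem, every limit of the normalized sums of $f_1,\ldots,f_N$ is centered Gaussian. Its variances are at most one and its pairwise $L^2$-distances are at least $\varepsilon$.

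The maximum of such a vector has variance at most one. By Sudakov's inequality, its mean is at least a universal positive multiple of $\varepsilon\sqrt{\log N}$; see [12] for both facts. Letting $N\to\infty$ gives $\Pr\{T\le\Lambda\}\to0$. By (5), the upper limit in (3) is then at most $C/\Lambda^2$.

Otherwise, pass to a subsequence with $d_n=d$ constant. Let $h=(h_1,\ldots,h_d)$ be the Gram–Schmidt orthonormalization of the chosen functions, with $h_1=f_1$. Its coefficients are bounded in terms of $d$ and $\varepsilon$, so (L) gives

$$
nP\tau(|h|/\sqrt n)\to0.\tag{6}
$$

Every $f\in\mathcal F$ has a decomposition

$$
f=\langle\ell_f,h\rangle+r_f,\qquad |\ell_f|\le1,\quad Pr_f=0,\quad P(hr_f)=0,\quad Pr_f^2\le\varepsilon^2.
$$

Round $\ell_f$ to a nearest point $\widetilde\ell_f$ of a fixed finite $\varepsilon/\sqrt d$-net of the unit ball. Define

$$
G(w)=n^{-1/2}\sum_jw_jh(Z_j),\qquad
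\Psi(x,w)=\max_f\Big|\langle\widetilde\ell_f,x\rangle+n^{-1/2}\sum_jw_jr_f(Z_j)\Big|.
$$

Then $\Psi$ is a seminorm, and for deterministic $w$,

$$
\mathbb E|\psi(w)-\Psi(G(w),w)|^2\le\varepsilon^2|w|^2/n.\tag{7}
$$

Group the signed indices by the value of $\pm\widetilde\ell_f$. Along a further subsequence, these values form a fixed list $b_1,\ldots,b_k$. Let $Y_l(w)$ be the maximum of the signed residual sums in group $l$. Then

$$
\Psi(x,w)=M(x,Y(w)),\qquad M(x,y):=\max_l\{\langle b_l,x\rangle+y_l\}.
$$

**Step 3: independence given the data.** By (6), Proposition S.2.1 applies to $(G(\mathbf1),Y(\mathbf1))$. We also claim that, for bounded continuous $F$ on $\mathbb R^d\times(-\infty,\infty]^k$,

$$
\mathbb E^*F(G(W),Y(c_1W))-\mathbb E^*F(\Gamma,Y(c_1W))\to0\quad\text{in probability}.\tag{8}
$$

Put $\widetilde F(x,y)=F(x,y)-\mathbb EF(\Gamma,y)$, and let $W'$ be an independent copy of $W$. The second moment of the left side of (8) is

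$$
\mathbb E\big[\widetilde F(G(W),Y(c_1W))\,\widetilde F(G(W'),Y(c_1W'))\big].
$$

Exchangeability and the zero sum give $\mathbb E(n^{-1}\langle W,W'\rangle)^2=(\mathbb EW_1^2)^2/(n-1)$. It therefore suffices to condition on an arbitrary sequence of possible values $(w,w')$ with $|\langle w,w'\rangle|\le n^{3/4}$.

For such a sequence, apply Proposition S.2.1 to the $2k$ maxima and to

$$
H_j=n^{-1/2}\big(w_jh(Z_j),\,w_j'h(Z_j)\big).
$$

The summed covariances tend to $I_{2d}$. The Lindeberg condition follows from (6), the bounded third moments of the weights, and $\tau(au)\le(1\vee a)^3\tau(u)$. In every limit, the two Gaussian vectors are independent of each other and of all the maxima. The expected product thus tends to zero, proving (8).

Since $T^*\ge|G_1(W)|$, (8) implies $\Pr^*\{T^*\le z_{p_1}\}\le p_1+o_P(1)$. By (4), $\widehat q\ge z_{p_1}$ with probability tending to one.

**Step 4: comparison of quantiles.** Outside a data event of probability $C\varepsilon^2+o(1)$, the following four statements hold.

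1. We have $\widehat q\ge z_{p_1}$ and $|T-\Psi(G(\mathbf1),\mathbf1)|\le t$. This follows from Step 3 and (7).

2. By (7),
$$
{\Pr}^*\{\Psi(c_1G(W),c_1W)>c_1T^*+t\}\le\eta.
$$

3. For every $r$ in the finite grid $t\mathbb Z\cap[0,\Lambda+2t]$,
$$
{\Pr}^*\{\Psi(c_1G(W),c_1W)\le r\}\le{\Pr}^*\{\Psi(c_1\Gamma,c_1W)\le r+t\}+\eta.
$$
This is (8) applied to a continuous cutoff of $M(c_1x,y)$ between $r$ and $r+t$.

4. By Lemma S.1.1, applied to the residuals conditionally on $(\Gamma,W)$,
$$
{\Pr}^*\{\Psi(c_1\Gamma,U^+)\vee\Psi(c_1\Gamma,-U^-)>\Psi(c_1\Gamma,c_1W)+t\}\le\eta.
$$

Suppose also that $c\widehat q<T\le\Lambda$. Choose a grid point $r\in[c_1\widehat q+t,\,c_1\widehat q+2t]$. Inequality (4) and statements 2–4 give

$$
{\Pr}^*\{\Psi(c_1\Gamma,U^+)\vee\Psi(c_1\Gamma,-U^-)\le r+2t\}\ge p_1+\eta.
$$

By Lemma S.3.3, the symmetric convex set

$$
K=\{x:\Psi(c_1x,\mathbf1)\vee\Psi(c_1x,-\mathbf1)\le r+2t\}
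$$

has Gaussian measure at least $p_1$. The S-inequality gives $\gamma(c_1K)\ge\pi_1$.

For $y\in\mathbb R^k$, let $Q(y)$ be the $\pi_1$-quantile of $M(\Gamma,y)$. We have shown that

$$
Q(Y(\mathbf1))\le r+2t\le c_1\widehat q+4t.
$$

Statement 1 and the choice of $t$ give

$$
M(G(\mathbf1),Y(\mathbf1))\ge c\widehat q-t\ge c_1\widehat q+5t.
$$

Therefore $(G(\mathbf1),Y(\mathbf1))$ lies in

$$
\mathcal E=\{(x,y)\in\mathbb R^d\times\mathbb R^k:\ Q(y)+t\le M(x,y)\le\Lambda+t\}.
$$

This set is closed in $\mathbb R^d\times(-\infty,\infty]^k$. Indeed, $Q$ is Lipschitz, and the upper bound on $M$ excludes infinite limits of $y$. For each $y$, the section of $\mathcal E$ has Gaussian measure at most $1-\pi_1$. Proposition S.2.1 and the portmanteau theorem now yield

$$
\limsup_n\Pr\{c\widehat q<T\le\Lambda\}\le1-\pi_1+C\varepsilon^2.
$$

In both cases of Step 2, the upper limit in (3) is at most $1-\pi_1+C\varepsilon^2+C/\Lambda^2$. Letting $\varepsilon\downarrow0$ and $\Lambda\uparrow\infty$ proves (3).

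### Sharpness

*Proof of Theorems 2.2 and 3.1.* It remains to bound $\mathcal C$ from above. We return to the original scaling and weights.

For one fixed function of variance one, $\sqrt nT$ converges in law to $|N(0,1)|$. Also $\sqrt n\,\widehat q_p\to z_p$ in probability, as in (8). Hence $\mathcal C(c,p)\le\pi(c,p)$.

Now let $P$ be uniform on $[0,1]$. Let $\mathcal F$ consist of the indicators of finite unions of intervals with rational endpoints. This class satisfies (L). Almost surely, it picks out every subset of the sample by sets of arbitrarily small measure, and also by sets of measure arbitrarily close to one. Thus

$$
T=1,\qquad T^*=\frac1{2n}\sum_j|W_j|.
$$

It follows that $\widehat q_p\to1/c_\star$, so the coverage tends to zero for $c<c_\star$.

For balanced splits and $c\le2$, add $\mathbf1_{[0,n^{-2}]}$ to every function in this class. Condition (L) still holds. With probability at least $1-1/n$, no observation lies in $[0,n^{-2}]$. On that event, $T=1+n^{-2}$ while $T_A=1/2$ for every split. This includes the boundary case $c=2$. ∎

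*Proof of Corollary 2.3.* Since the data are exchangeable, a fixed split and a uniformly random split have the same coverage. Given the data, the statistic of a random split has the law of $\widehat q_V$, with $V$ uniform on $(0,1)$. Hence

$$
\Pr\{T\le cT_A\}=\int_0^1\Pr\{T\le c\widehat q_p\}\,dp.
$$

For $c>2$, Fatou's lemma and Theorem 2.2 bound the lower limit from below by

$$
\int_0^1\pi(c,p)\,dp=\Pr\{|\Gamma_1|\le c|\Gamma_2|\}=\frac2\pi\arctan c.
$$

A single function attains this value. For $c\le2$, the last example above gives limiting coverage zero. ∎
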